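# How Much Can Confounded Offline Data Help? Flat Potentials and Dataset-Wise Regret Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Bareinboim (2025) accelerate online reinforcement learning by turning confounded offline data into an optimistic shaping potential. We bound what this approach, and any other use of the same data, can guarantee. The setting is tabular, with $S$ states, $A$ actions, horizon $H$, rewards in $[0,1]$ and unrestricted per-step confounding.

With $N<A$ demonstrators, we show that the tightest valid potential varies across states by at most $N/(A-N)$, whatever the horizon and the amount of data. We then prove a minimax regret lower bound for *each individual dataset* whose logged rewards stay a margin $\theta$ below the ceiling, provided that $A\ge 48N/\theta$ and the number of episodes $K$ exceeds a polynomial threshold. Under these conditions, discarding the data raises worst-case regret by a factor of at most $\tilde O(\sqrt{1+NH/A})$. The most favorable such dataset has minimax regret $\tilde\Theta(H\sqrt{\tau SAK})$, where $\tau=\min\{H,S,A\}$ for one demonstrator and $\tau\le 1+\log_2 S$ for two or more.

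Finally, for $N\ge3$, $A\ge96N$ and $S\ge H\ge4$, we construct datasets that reduce regret by a factor $\tilde\Omega(N\sqrt H/A)$ relative to any learner given only the tightest potential and the optimal state values. The power of $H$ in our bound is therefore exact.

## 1 Introduction

Potential-Based Reward Shaping (PBRS; Ng et al., 1999) guides a learner without changing its optimal policies. The ideal potential is the optimal value function, which one would like to estimate from demonstrations. When demonstrators act on information missing from the logs, however, the data are confounded and this function is not identified.

Li et al. (2025) respond with partial identification. Their Causal Bellman Optimal Equation bounds the optimal value from above, and the smallest bound across datasets serves as the potential. Their regret bound for shaped Q-learning improves from $H^6$ to $H^5$ on state-action pairs that the potential exposes as poor. This leaves open how informative such a potential can be, and how much a learner could gain by using the data in some other way.

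Known lower bounds for learning with side information do not settle these questions, because they construct the side information together with the hard instance (Xie et al., 2021; Qu et al., 2024; Li & Zhang, 2026). It is easy to exhibit *some* useless confounded dataset. To limit the benefit of data, one must find a hard problem consistent with a dataset that was chosen to be helpful.

This paper provides such bounds. Our contributions are as follows.

- With $N<A$ demonstrators, the tightest valid potential is nearly constant across states (Thm. 3.1). The potential defined by the causal Bellman equation has span at most $1/(A-1)$, however many datasets are combined.
- We lower bound the minimax regret of every dataset with reward headroom $\theta$, for $A\ge48N/\theta$ and large $K$ (Thm. 4.2). If also $A\ge NH$, a learner that ignores the data matches the bound up to a logarithm (Corol. 4.4).
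- Under the conditions of Thm. 4.2, we determine the regret of the most favorable dataset, up to a logarithm. It is governed by the Moore bound for directed graphs (Thm. 4.5).
- For fixed $N\ge3$ and $A\ge96N$, and $S\ge H$, we construct datasets that save the full factor $\sqrt H$ allowed by these bounds, up to a logarithm. The tightest potential carries none of this saving (Thm. 5.1).

Related work, auxiliary lemmas and proofs are in Apps. A, B and C.

**Notations.** The state and action spaces $\mathcal S,\mathcal X$ have sizes $S,A$, and $S,A,H\ge2$. We write $\operatorname{sp}(f)=\max f-\min f$. For a measure $\mu$, $\mu f$ is the integral of $f$ and $|\mu|$ is the total mass. The positive constants $c,C$ may change between lines and depend at most on $\theta$. Tildes hide powers of $\log K$.

## 2 Challenges of Ruling Out Unseen Outcomes

We use the model of Li et al. (2025), with reward ceiling $1$.

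**Definition 2.1.** In a Confounded Markov Decision Process (CMDP) with $N$ demonstrators, an independent noise $U_h$ is drawn at each step $h\in[H]$. Action $x$ in state $s$ yields the outcome $(Y_h,S_{h+1})=o_h(s,x,U_h)\in[0,1]\times\mathcal S$. Demonstrator $i$ plays $X_h=\beta^{(i)}_h(S_h,U_h)$. The noise and the functions $o_h,\beta_h^{(i)}$ are unrestricted.

An online learner does not see $U_h$, so it faces an ordinary MDP $M$. We write $P_h(s,x)$ for its outcome law and $T_h(s,x)$ for the next-state marginal. Its optimal values are $V_h=V_h^M$ and $Q_h$, and its gaps are $\Delta_h(s,x)=V_h(s)-Q_h(s,x)$. The initial distribution is fixed and known.

A *dataset* $\mathcal D$ consists of the exact conditional laws $P^{(i)}_h(x,y,s'\mid s)$ produced by some CMDP, for all $i,h,s$. This is at least as informative as any number of trajectories. Let $\mathfrak M(\mathcal D)$ be the set of *compatible* MDPs, those induced by a CMDP that produces $\mathcal D$.

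The data say nothing about an action under noise values for which nobody chose it. The next lemma records this observation of Manski (1990) for several demonstrators.

**Lemma 2.2 (Logged and Free Mass).** For every $M\in\mathfrak M(\mathcal D)$ there are measures $\kappa_h(s,x)\le P_h(s,x)$ such that:

(a) $\kappa_h(s,x)\le\sum_iP^{(i)}_h(x,\cdot\mid s)$, and hence $\sum_x|\kappa_h(s,x)|\le N$;

(b) every MDP whose outcome laws satisfy $P'_h(s,x)\ge\kappa_h(s,x)$ is compatible.

We call $\kappa$ the *logged part* of an outcome law, and the remainder its *free part*.

### 2.1 Measuring the Value of a Dataset

A potential $\phi$ is *valid* for $\mathcal D$ if $\phi_h\ge V_h^M$ for all $h$ and all compatible $M$. The least valid potential is the *sharp potential*
$$\phi^{\mathcal D}_h(s)=\sup_{M\in\mathfrak M(\mathcal D)}V_h^M(s).$$

**Example 1 (Two Rooms).** There are two absorbing states. Every action pays $1$ in the good room and $0$ in the bad room, so their initial values differ by $H$. Suppose $N$ divides $A$, and each demonstrator randomizes uniformly over its own $A/N$ actions.

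Put $\rho=N/A$. The data certify only that each action leaves the agent unrewarded in the bad room with probability at least $\rho$. By Lem. 2.2, the remaining mass could pay $1$ and lead to the good room. The difference in $\phi^{\mathcal D}_h$ between the rooms thus satisfies $d_h=\rho(1+d_{h+1})$, so $d_1=\rho+\dots+\rho^H$. With five actions and one demonstrator, this is below $1/4$ at every horizon. ∎

A learner need not compress the data into a potential. Let $\bar n_h(s,x)$ be its expected number of visits to $(h,s,x)$ in $K$ episodes. Its expected regret is $\operatorname{Reg}_K(M)=\sum_{h,s,x}\Delta_h(s,x)\bar n_h(s,x)$. The *minimax regret of the dataset* is
$$\mathfrak R_K(\mathcal D)=\inf_{\text{learners given }\mathcal D,K}\ \sup_{M\in\mathfrak M(\mathcal D)}\operatorname{Reg}_K(M).$$
Every shaping method is among these learners.

## 3 Flatness of Robust Potential Functions

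The span in Example 1 is the largest possible.

**Theorem 3.1 (Flatness).** For every dataset with $N<A$ demonstrators, and all $h,s$,
$$\operatorname{sp}(\phi_h^{\mathcal D})\le\frac{N}{A-N},\qquad \phi^{\mathcal D}_h(s)\ge\Big(1-\frac NA\Big)(H-h+1).$$
For $N=1$, $\phi^{\mathcal D}$ solves the Causal Bellman Optimal Equation of Li et al. (2025, Thm. 3.1). The minimum of these solutions over any number of datasets (their Corol. 3.2) satisfies both inequalities with $N=1$.

At every state, some action has logged mass at most $N/A$, and its free part may lead to the best next state. Differences between states therefore contract at every backup. The condition $N<A$ is necessary, since $A$ demonstrators who each repeat a different action identify the MDP.

Flatness also limits potentials that are not optimistic. Recall that shaping with $\psi$ changes the optimal value to $V_h-\psi_h$.

**Corollary 3.2.** Let $N<A$.

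(a) For every potential $\psi$ and every $h$,
$$\sup_{M\in\mathfrak M(\mathcal D)}\operatorname{sp}(V_h^M)\le2\sup_{M\in\mathfrak M(\mathcal D)}\operatorname{sp}(V_h^M-\psi_h)+\frac N{A-N}.$$

(b) If $\phi$ is valid for $\mathcal D$, then *every* MDP satisfies $V_h\le\phi_h$ once its rewards are multiplied by $1-N/A$.

By (a), using no shaping is within a factor of two of the best worst-case span, up to the additive term. By (b), a learner whose guarantee assumes only $V\le\phi$ can be run on any MDP by rescaling rewards. Hence the usual worst-case and gap-dependent lower bounds (Domingues et al., 2021; Chen et al., 2025) apply to it, with regret and gaps scaled by $1-N/A$.

We can now see what the potential contributes to the bound of Li et al. (2025, Thm. 4.5). In unshaped values, their condition for a pseudo-suboptimal pair reads
$$y+2T_h(s,x)\phi_{h+1}+\Delta(s,x)\le V_h(s).$$
Thm. 3.1 gives $2\phi_{h+1}\ge H-h$. So a pair qualifies only if it would remain suboptimal even when followed by the maximal reward at every step.

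Their implementation also skips unlogged actions. That variant falls outside Thm. 3.1, but it is not valid in general, since an unlogged action may be optimal.

## 4 Limits of Online Learning with the Full Dataset

We now allow arbitrary use of the data. A dataset can certify an optimal policy outright, so some condition is needed.

**Definition 4.1 (Headroom).** A dataset has headroom $\theta\in(0,1]$ if every $(h,s,x)$ satisfies at least one of the following:

- every reward logged at $(h,s,x)$ is at most $1-\theta$;
- $\sum_i\mathbb E^{(i)}[Y_h\mathbf 1_{X_h=x}\mid S_h=s]\le1-\theta$.

For one demonstrator, it suffices that all true mean rewards, or all propensities, are at most $1-\theta$. Our standing conditions are
$$\mathcal D\text{ has headroom }\theta,\qquad A\ge48N/\theta,\qquad K\ge C_0(SAH)^8,\tag{1}$$
where $C_0$ is a large constant depending only on $\theta$. We have not optimized the numerical constants or the exponent.

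**Example 2 (Why the Conditions Are Needed).** If a demonstrator always plays action $1$ and always receives reward $1$, then $\mathfrak R_K(\mathcal D)=0$.

Now let action $1$ pay $1-\theta$ and all others pay $0$. One demonstrator repeats action $1$. Each of the others randomizes uniformly over its own $\lfloor1/\theta\rfloor$ actions, so that $A=1+(N-1)\lfloor1/\theta\rfloor$. No compatible mean reward exceeds $1-\theta$, so again $\mathfrak R_K(\mathcal D)=0$. For $N\ge2$, the order $N/\theta$ in (1) is therefore necessary. ∎

The relevant complexity is the span profile of the value function. Put $\ell_h=1+\operatorname{sp}(V_{h+1})\in[1,H]$. For $t\ge1$, define
$$\Gamma_t(M)=\sum_{h=1}^H\sqrt{\min\{\ell_h,t\}},\qquad\Gamma_t(\mathcal D)=\sup_{M\in\mathfrak M(\mathcal D)}\Gamma_t(M).$$
We write $\Gamma=\Gamma_H$ for the uncapped quantity, which lies between $H$ and $H^{3/2}$.

**Theorem 4.2 (Dataset-Wise Lower Bound).** Under (1),
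$$\mathfrak R_K(\mathcal D)\ge c\,\Gamma_{A/N}(\mathcal D)\sqrt{SAK}.$$

Standard lower bounds design the transition graph. Here the dataset may fix several actions at every state, and may thereby force states to take intermediate values. We use the free parts of the least logged actions to move the agent slowly between the top and bottom of a value range of width $W$.

A state at distance $d\ge1$ from the nearer end of this range is then visited with probability at least of order $1/(Sd)$. Its outcomes have variance at least of order $dW$. The product $W/S$ does not depend on $d$, so every state hosts an equally costly bandit problem, whatever value the data force it to take.

A variant of the usual variance-aware analysis gives the complementary upper bound.

**Proposition 4.3 (Learning without Data).** For $K\ge(SAH)^8$, there is a learner that uses no offline data and satisfies $\operatorname{Reg}_K(M)\le C\,\Gamma(M)\sqrt{SAK\log K}$ on every MDP $M$.

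Since $\Gamma\le\sqrt{\max\{1,H/t\}}\,\Gamma_t$, the two results combine as follows.

**Corollary 4.4 (Price of Discarding the Data).** Under (1), the learner of Prop. 4.3 satisfies
$$\sup_{M\in\mathfrak M(\mathcal D)}\operatorname{Reg}_K(M)\le C\sqrt{\Big(1+\frac{NH}A\Big)\log K}\ \cdot\mathfrak R_K(\mathcal D).$$
If also $A\ge NH$, then $\mathfrak R_K(\mathcal D)=\tilde\Theta\big(\Gamma(\mathcal D)\sqrt{SAK}\big)$.

When $A\ge NH$, the data may certify that the environment is easy, but an adaptive learner obtains the same rate without them. We next determine how low the certified regret can be. Define
$$\tau=\max\{t\in\mathbb N:\ t\le H,\quad Nt\le A,\quad 1+N+\dots+N^{t-1}\le S\}.$$
The last sum is the Moore bound on the number of vertices reachable in fewer than $t$ steps in a graph of out-degree $N$.

**Theorem 4.5 (The Most Favorable Dataset).** Under (1), $\mathfrak R_K(\mathcal D)\ge cH\sqrt{\tau SAK}$. For the same parameters, some dataset with headroom $\theta$ has $\mathfrak R_K(\mathcal D)\le CH\sqrt{\tau SAK\log K}$.

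For $N=1$ we have $\tau=\min\{H,S,A\}$. Thus, under (1) and with $S,A\ge H$, no dataset from one demonstrator improves on the order $\sqrt{H^3SAK}$ of learning from scratch. For $N\ge2$ we have $\tau\le1+\log_NS$, because two demonstrators can certify short routes between all states.

## 5 A Lava World Where the Data Help

Corol. 4.4 leaves room for a gain of order $\sqrt H$ at long horizons. This gain occurs.

**Example 3 (Lava Floor).** There are $S-1$ floor states and an absorbing lava state with reward $0$. The agent starts on the floor.

The first $m=\lceil N/2\rceil$ actions are *safe*. On the floor, a safe action pays $1/2$ and leads to lava with a probability in $[\frac1{4H},\frac1{2H}]$ that depends on $(h,s,x)$. Otherwise it leads to a uniformly random floor state. All other actions are *risky*: they pay $0$ and lead to lava.

Demonstrator $i\le m$ always plays action $i$. The other demonstrators split the risky actions as evenly as possible, and each randomizes uniformly over its share. ∎

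**Theorem 5.1 (Data versus Potentials).** Let $N\ge3$, $A\ge96N$, $S\ge H\ge4$ and $K\ge C_0(SAH)^8$. There is a finite family $(M_\xi,\mathcal D_\xi)$ of instances of Example 3, depending on $K$ and satisfying (1) with $\theta=1/2$, such that:

(a) $\mathfrak R_K(\mathcal D_\xi)\le CH\sqrt{(A/N)\,SAK\log K}$, although $\Gamma_t(M_\xi)\ge cH\sqrt t$ for all $t\in[1,H]$;

(b) neither the optimal state values of $M_\xi$ nor the sharp potential of $\mathcal D_\xi$ depends on $\xi$;

(c) every learner that is given these two functions, but not the dataset, has regret at least $c\sqrt{H^3SNK}$ on some $M_\xi$.

Part (a) shows that the cap $A/N$ in Thm. 4.2 is optimal up to a logarithm. The ratio of (c) to (a) is $\tilde\Omega(N\sqrt H/A)$.

The data show that every risky action sometimes leads to lava. They cannot show that lava is bad, because its actions have unlogged outcomes. Online play supplies that one fact, after which the data rule out risky actions at all floor states together. The sharp potential is computed before that fact is known.

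## 6 Conclusion

Under unrestricted confounding, fewer demonstrators than actions leave the sharp potential nearly flat. Under (1), the full dataset can reduce worst-case regret by at most $\tilde O(\sqrt{1+NH/A})$, and this power of $H$ is attained.

A factor $\sqrt{A/N}$ remains between this bound and Thm. 5.1, and that theorem does not cover $N\le2$. The bounds of Sec. 4 concern the worst compatible environment at large $K$. They do not exclude larger gains on particular environments, early in training, or with further knowledge such as a map of possible transitions.

## Impact Statement

This work is theoretical. It may help practitioners judge when confounded logs can support a guarantee and when further assumptions are required.

## References

- Alvarez, A. and Ferrando, S. E. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.
- Audibert, J.-Y., Munos, R., and Szepesvári, C. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
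- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Chen, S., Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- Gupta, A., Pacchiano, A., Zhai, Y., Kakade, S., and Levine, S. Unpacking reward shaping. *NeurIPS*, 2022.
- Imase, M. and Itoh, M. Design to minimize diameter on building-block network. *IEEE Trans. Computers*, 1981.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Juliani, M., Li, M., and Bareinboim, E. Confounding robust continuous control via automatic reward shaping. *AAMAS*, 2026.
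- Li, M., Zhang, J., and Bareinboim, E. Automatic reward shaping from confounded offline data. *ICML*, 2025.
- Li, S. and Zhang, W. Provably efficient offline-to-online value adaptation with general function approximation. arXiv:2604.13966, 2026.
- Manski, C. F. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.
- Ng, A., Harada, D., and Russell, S. Policy invariance under reward transformations. *ICML*, 1999.
- Qu, C., Shi, L., Panaganti, K., You, P., and Wierman, A. Hybrid transfer reinforcement learning: Provable sample efficiency from shifted-dynamics data. Preprint, 2024.
- Reboul, S. and Halconruy, H. Learning upper–lower value envelopes to shape online RL. arXiv:2510.19528, 2025.
- Song, Y., Guo, F. R., Chan, K. C. G., and Richardson, T. S. The categorical instrumental variable model. arXiv:2405.09510, 2024.
- Xie, T., Jiang, N., Wang, H., Xiong, C., and Bai, Y. Policy finetuning. *NeurIPS*, 2021.
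- Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.
- Zhang, J. and Bareinboim, E. Transfer learning in multi-armed bandits: A causal approach. *IJCAI*, 2017.
- Zhang, J. and Bareinboim, E. Near-optimal reinforcement learning in dynamic treatment regimes. *NeurIPS*, 2019.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

## A Related Work

**Causal Bounds in Reinforcement Learning.** Zhang & Bareinboim (2017; 2019) use causal bounds to restrict online exploration. The idea of combining bounds on transitions with online estimates, which underlies Sec. 5, appears in the latter paper. Juliani et al. (2026) extend the method of Li et al. (2025) to continuous control.

Sharpness for one demonstrator is the standard Manski argument, and we do not claim it as new; see Alvarez & Ferrando (2026) for sequential sharpness results. With several demonstrators, their index is an instrument, and Song et al. (2024) characterize the compatible one-step laws. We are not aware of earlier flatness bounds or dataset-wise regret lower bounds for CMDPs.

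**Shaping and Side Information.** Gupta et al. (2022) and Reboul & Halconruy (2025) prove regret improvements from value bounds that are given or learned from unconfounded data. Xie et al. (2021), Qu et al. (2024) and Li & Zhang (2026) construct a reference policy, source environment or reference value function that does not improve the minimax rate. Thms. 4.2 and 4.5 instead hold for every dataset satisfying (1).

**Regret Analysis of Tabular MDPs.** Our embedding generalizes the slowly switching two-state chain of Jaksch et al. (2010) to value functions constrained by data. Lem. B.4 adapts the averaging argument of Auer et al. (2002). Lem. B.3 follows Azar et al. (2017), Zanette & Brunskill (2019) and Zhang et al. (2024); we prove it because we need a per-triple form. The last dataset in App. C.3 uses the generalized de Bruijn graph of Imase & Itoh (1981).

## B Useful Results for Proofs

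In every MDP, $\min V_{h+1}\le V_h(s)\le1+\max V_{h+1}$. Hence $\ell_H=1$ and $\ell_{h-1}\le\ell_h+1$. Let $\sigma_h^2(s,x)$ be the variance of $y+V_{h+1}(s')$ under $P_h(s,x)$. Policies may be randomized and history dependent.

We cut the horizon into blocks. Set $b_1=H$, $n_j=\lceil\ell_{b_j}\rceil$ and $b_{j+1}=b_j-n_j$, stopping at the first $J$ with $b_{J+1}\le0$. Block $j$ is $(b_{j+1},b_j]\cap[H]$. It is *steady* if $j<J$ and $n_{j+1}\ge n_j/2$. Put $\Phi_t(n)=n\sqrt{\min\{n,t\}}$.

**Lemma B.1 (Blocks).** Let $\Sigma_t=\sum_j\Phi_t(n_j)$, and let $\Sigma'_t$ be the same sum over steady blocks. Then
$$\Gamma_t\le2\Sigma_t,\qquad\Sigma_t\le2+6\Sigma_t',\qquad\Sigma_t'\le23\,\Gamma_t.$$

*Proof.* On block $j$ we have $\ell_h\le2n_j$, which gives the first inequality.

Likewise $n_{j+1}\le2n_j$, so $\Phi_t(n_{j+1})\le3\Phi_t(n_j)$. If $j<J$ is not steady, then $\Phi_t(n_{j+1})\le\Phi_t(n_j)/2$. Since $n_1=1$, we get $\Sigma_t\le1+\Sigma_t/2+3\Sigma_t'$, which is the second inequality.

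If $j$ is steady, then $\ell_{b_{j+1}}\ge n_{j+1}/2\ge n_j/4$. So $\ell_h\ge n_j/8$ at every integer $h\in[b_{j+1},b_{j+1}+n_j/8]$, and there are at least $n_j/8$ of these. The intervals are disjoint for different $j$, and $8^{3/2}<23$. ∎

**Lemma B.2 (Variance over an Interval).** For any policy, let $v_h=\mathbb E[\sigma_h^2(S_h,X_h)]$. Then
$$\sum_{h=a}^b\sqrt{v_h}\le\sqrt{b-a+1}\,(\ell_b+b-a).$$

*Proof.* For $a\le h\le b+1$, let
$$R_h=\max V_{b+1}+(b+1-a)-\sum_{i=a}^{h-1}Y_i-V_h(S_h).$$
Then $0\le R_h\le\ell_b+b-a$. Given the history through $X_h$, the variable $R_{h+1}$ has mean at least $R_h$ and variance $\sigma_h^2(S_h,X_h)$. Thus $\mathbb ER_{h+1}^2\ge\mathbb ER_h^2+v_h$. Sum over $h$ and apply Cauchy–Schwarz. ∎

**Lemma B.3 (Optimistic Learner).** Let $\iota=\log(5S^2AH^2K^2)$. Suppose the outcome laws are known outside a set $\mathcal U$ of triples. There is a learner with
$$\operatorname{Reg}_K(M)\le C\sqrt\iota\sum_{(h,s,x)\in\mathcal U}\sigma_h(s,x)\sqrt{\bar n_h(s,x)}+CS^2AH^3\iota^2.$$

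*Proof.* Before each episode, the learner computes backwards from $\bar V_{H+1}=0$. Put $\bar f=y+\bar V_{h+1}(s')$. For a known triple, set $\bar Q=P\bar f$. For a triple in $\mathcal U$ with $n$ samples, empirical law $\hat P$ and empirical standard deviation $\hat\sigma$, set
$$\bar Q=\min\big\{H-h+1,\ \hat P\bar f+\hat\sigma(\bar f)\sqrt{2\iota/n}+4H\iota/n\big\},$$
with $\bar Q=H-h+1$ if $n=0$. The learner sets $\bar V_h=\max_x\bar Q$ and acts greedily.

*Concentration.* We use two facts about $n$ i.i.d. variables in $[0,B]$ with mean $\mu$ and empirical mean $\hat\mu$.

- With probability at least $1-3e^{-\iota}$, $|\hat\mu-\mu|\le\hat\sigma\sqrt{2\iota/n}+3B\iota/n$ (Audibert et al., 2009, Thm. 1).
- For $\epsilon\in(0,1]$, with probability at least $1-e^{-\iota}$, $\hat\mu\le(1+\epsilon)\mu+B\iota/(\epsilon n)$ (Bernstein's inequality).

Let $f=y+V_{h+1}(s')$. Apply the first fact to $f$, and the second to $(f-Pf)^2$ and to next-state indicators. With probability at least $1-1/(HK)$, for all triples, $n\le K$ and $s'$,
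$$|(\hat P-P)f|\le\hat\sigma(f)\sqrt{\tfrac{2\iota}n}+\tfrac{3H\iota}n,\qquad\hat\sigma^2(f)\le2\sigma^2+\tfrac{H^2\iota}n,\qquad\hat P(s')\le(1+\tfrac1H)P(s')+\tfrac{H\iota}n.$$
Episodes that start with one of these violated contribute at most $1$ to the regret. Consider any other episode.

*Optimism and error.* Assume inductively that $e=\bar V_{h+1}-V_{h+1}\ge0$. For $\epsilon>0$,
$$|\hat\sigma(\bar f)-\hat\sigma(f)|\sqrt{2\iota/n}\le\sqrt{2H(\hat Pe)\iota/n}\le\epsilon\hat Pe+H\iota/(2\epsilon n).$$
Taking $\epsilon=1$ gives $\bar Q\ge Q$, which continues the induction. Taking $\epsilon=1/H$ gives
$$\bar Q-Q\le(1+1/H)^2Pe+\zeta,\qquad\zeta=4\sigma\sqrt{\frac{\iota}{n\vee1}}+\frac{CSH^2\iota}{n\vee1}.$$
For known triples this holds with $\zeta=0$.

*Summation.* For the greedy policy $\pi$, it follows that
$$\bar V_h-V_h^\pi\le\zeta+(1+1/H)^2P(\bar V_{h+1}-V_{h+1}^\pi).$$
The episode's regret is therefore at most $\exp(2)$ times the expected sum of $\zeta$ along its trajectory. Now sum over episodes. Use $\sum_{i<n}(i\vee1)^{-1/2}\le3\sqrt n$ with Jensen's inequality, and $\sum_{i<K}(i\vee1)^{-1}\le C\iota$. ∎

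The last lemma concerns the following family of MDPs. Let $\mathcal Z$ be a set of *sites* $z=(h,s)$. Each site has a set $\mathcal L_z$ of $m\ge2$ actions and an integer $n_z\ge1$. Each $x\in\mathcal L_z$ has two outcome laws with
$$\mathrm{KL}(P^{\rm bad}_{z,x}\,\|\,P^{\rm good}_{z,x})\le m/(8n_z).$$
For $\xi\in\prod_z\mathcal L_z$, the MDP $M_\xi$ uses the good law for $\xi_z$ and the bad law for the rest of $\mathcal L_z$. All other laws are fixed. A fixed set of triples is declared *costly*, leaving at least one other action at each $(h,s)$.

**Lemma B.4 (Parallel Bandits).** Suppose that in every $M_\xi$:

1. every action other than $\xi_z$ has gap at least $\epsilon_z$ at $z$;
2. costly triples have gap at least $\epsilon_0$;
3. every policy avoiding costly triples visits $z$ with probability at least $16n_z/K$.

Then every learner satisfies
$$\max_\xi\operatorname{Reg}_K(M_\xi)\ge\min\Big\{\epsilon_0\min_zn_z,\ \tfrac18\sum_z\epsilon_zn_z\Big\}.$$

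*Proof.* Assume the regret is below $\epsilon_0\min_zn_z$ for every $\xi$. Fix $z$ and put $n=n_z$. In expectation, at most $n$ episodes contain a costly triple.

Let $\hat n$ be the number of visits to $z$, capped at $n$. Let $k^*$ be the episode of the $n$-th visit, or $K$ if there is none. In any episode, we can modify the learner's policy to avoid costly triples, and the two runs agree unless the original plays one. So, given the past, the probability of visiting $z$ is at least $16n/K$ minus the probability of playing a costly triple. Summing over episodes up to $k^*$,
$$n\ge\mathbb E\hat n\ge(16n/K)\,\mathbb Ek^*-n\ge16n\Pr(\hat n<n)-n.$$
Hence $\Pr(\hat n<n)\le1/8$ and $\mathbb E\hat n\ge7n/8$ in every $M_\xi$.

Fix the other coordinates of $\xi$. Let $\mathbb E_x$ refer to $\xi_z=x$, and let $\mathbb E_0$ refer to the MDP in which all of $\mathcal L_z$ is bad. Let $\hat n_x$ count plays of $x$ among the first $n$ visits to $z$. Apply the chain rule for KL divergence to the history stopped at the $n$-th visit. Pinsker's inequality then gives
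$$\mathbb E_x\hat n_x\le\mathbb E_0\hat n_x+n\sqrt{m\,\mathbb E_0\hat n_x/(16n)}.$$
Since $\sum_x\hat n_x\le n$, the average of the right side over $x$ is at most $n/m+n/4\le3n/4$. On average over $\xi$, at least $n/8$ plays at $z$ therefore have gap at least $\epsilon_z$. Sum over $z$. ∎

## C Proof Details

### C.1 Free Mass and Flatness

**Proof of Lem. 2.2.** Take a CMDP that produces $\mathcal D$ and induces $M$. Let $E_{h,s,x}$ be the event that $\beta_h^{(i)}(s,U_h)=x$ for some $i$. Define
$$\kappa_h(s,x)=\Pr\big(o_h(s,x,U_h)\in\cdot\,,\ E_{h,s,x}\big).$$
The union bound gives (a).

For (b), add independent coordinates to the noise. Off $E_{h,s,x}$, use them to redraw the outcome from the normalized measure $P'_h(s,x)-\kappa_h(s,x)$. No demonstrator sees a redrawn outcome, so the dataset is unchanged. ∎

**Proof of Thm. 3.1.** Fix a compatible $M$ with logged parts $\kappa$. Working backwards, build $M^+$ by giving every free part reward $1$ and sending it to a maximizer of $V^+_{h+1}$. This MDP is compatible, and
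$$V_h^+(s)=\max_x\Big[\kappa_h(s,x)\big(y+V^+_{h+1}(s')\big)+\big(1-|\kappa_h(s,x)|\big)\big(1+\max V^+_{h+1}\big)\Big].\tag{2}$$
By induction, $V^+\ge V^M$.

At each $(h,s)$, some action has $|\kappa_h(s,x)|\le\rho:=N/A$. Hence
$$(1-\rho)(1+\max V^+_{h+1})+\rho\min V^+_{h+1}\ \le\ V^+_h(s)\ \le\ 1+\max V^+_{h+1}.$$
It follows that $\operatorname{sp}(V_h^+)\le\rho(1+\operatorname{sp}(V^+_{h+1}))$ and $\min V_h^+\ge1-\rho+\min V^+_{h+1}$. So $V^+$ satisfies both claimed inequalities.

Both inequalities survive pointwise suprema and minima, and $\phi^{\mathcal D}$ is the supremum of the functions $V^+$. For $N=1$, $\kappa_h(s,x)=P_h^{(1)}(x,\cdot\mid s)$ in every CMDP producing $\mathcal D$, and (2) is the Causal Bellman Optimal Equation. ∎

**Proof of Corol. 3.2.** For (a), use the compatible MDP $M^+$ and
$$\operatorname{sp}(V_h^M)\le\operatorname{sp}(V_h^M-\psi_h)+\operatorname{sp}(V_h^+-\psi_h)+\operatorname{sp}(V_h^+).$$
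For (b), the rescaled values are at most $(1-N/A)(H-h+1)\le\phi_h^{\mathcal D}\le\phi_h$. ∎

### C.2 Dataset-Wise Regret Bounds

Put $\eta=\theta/12$. We first embed hard problems around a prescribed value function.

**Lemma C.1 (Embedding).** Assume (1), and let $M\in\mathfrak M(\mathcal D)$. Let $w_1,\dots,w_{H+1}:\mathcal S\to\mathbb R$ have spans $W_h$, with $w_{H+1}=0$. Suppose that, for all $h,s,x$,

- (W1) $T_h(s,x)w_{h+1}\le w_h(s)$;
- (W2) $\max w_h\le\max w_{h+1}+\eta$;
- (W3) $(2N/A)(1+W_h)\le\eta$.

Define $\gamma_0=0$ and $\gamma_h=1+\gamma_{h-1}W_h/(1+W_h)$. Then
$$\mathfrak R_K(\mathcal D)\ge c\sqrt{SAK}\sum_{h=1}^{H-1}\sqrt{\gamma_h}.$$

*Proof.* Put $g=1-\theta/2$. We change only free parts of $M$, so all the MDPs below are compatible. They will share the optimal value
$$V'_h(s)=g(H-h+1)+w_h(s).$$
At each $(h,s)$, call the $m=\lceil A/2\rceil$ actions of least logged mass *light*. By Lem. 2.2(a), they have $|\kappa|\le2N/A$. The other actions are costly.

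*Step 1: costly actions.* Keep their transitions, and set the reward on their free part to zero. By headroom and Lem. 2.2(a), their mean reward is at most $1-\theta$. By (W1), their Bellman backup of $V'_{h+1}$ is at most $V'_h(s)-\theta/2$.

*Step 2: light actions.* Let
$$d_h^+(s)=\max w_h-w_h(s),\qquad d_h^-(s)=w_h(s)-\min w_h.$$
For each sign, let $\mu_h^\pm$ put mass $\eta/[S(1+d_h^\pm(s))]$ on every state $s$. Put its remaining mass on a state with $d_h^\pm=0$. Then $\mu_h^\pm d_h^\pm\le\eta$.

Give a light action at $(h,s)$ the outcome law
$$\kappa+p^+(\delta_1\otimes\mu^+_{h+1})+p^-(\delta_0\otimes\mu^-_{h+1}),\qquad p^++p^-=1-|\kappa|,$$
where $\delta_y$ is the point mass at reward $y$. Put $G=1+W_{h+1}$ and $Z=y+d^-_{h+1}(s')\in[0,G]$. Since $|\kappa|G\le\eta$,
$$\mathbb EZ\le p^+G+2\eta,\qquad G-\mathbb EZ\le p^-G+2\eta.\tag{3}$$

The backup equals $V'_h(s)$ exactly when $\mathbb EZ=t$, where $t=g+w_h(s)-\min w_{h+1}$. Condition (W1) gives $\min w_h\ge\min w_{h+1}$. Together with (W2), $g\ge1/2$ and $1-g=6\eta$, this yields
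$$t\ge d_h^-(s)+5\eta,\qquad G-t\ge d_h^+(s)+5\eta.$$
By (3), $\mathbb EZ<t$ when $p^+=0$, and $\mathbb EZ>t$ when $p^-=0$. Choose the weights so that $\mathbb EZ=t$, and call this the good law. Again by (3),
$$p^\pm G\ge d_h^\mp(s)+3\eta.\tag{4}$$

*Step 3: perturbation.* The sites are all $z=(h,s)$ with $h\ge2$, and $\mathcal L_z$ is the set of light actions. At step $1$, every light action keeps its good law. Define
$$B_z=(1+d_h^+(s))(1+d_h^-(s)),\qquad n_z=\Big\lfloor\frac{\eta^2\gamma_{h-1}K}{16SB_z}\Big\rfloor,\qquad\lambda_z=\eta\sqrt{\frac{mB_z}{n_z}}.$$
Conditions (W1) and (W2) imply $W_h\le\eta H$, so $B_z\le H^2$. By (1), $n_z\ge\eta^2\gamma_{h-1}K/(32SB_z)\ge mB_z$. In particular, $\lambda_z\le\eta$.

The bad law moves mass $\lambda_z/G$ from $p^+$ to $p^-$. This lowers the backup by at least $\lambda_z(G-2\eta)/G\ge\lambda_z/2$. By data processing, $\mathrm{KL}\le\chi^2$ and (4),
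$$\mathrm{KL}(P^{\rm bad}\|P^{\rm good})\le\frac{\lambda_z^2}{G^2}\Big(\frac1{p^+}+\frac1{p^-}\Big)\le\frac{\lambda_z^2}{(p^+G)(p^-G)}\le\frac{\lambda_z^2}{9\eta^2B_z}\le\frac m{8n_z}.$$

In each $M_\xi$, some action at every $(h,s)$ attains $V'_h(s)$ and none exceeds it. So $V'$ is the optimal value. Conditions 1 and 2 of Lem. B.4 hold with $\epsilon_z=\lambda_z/2$ and $\epsilon_0=\theta/2$.

*Step 4: visitation.* Fix $\xi$ and a policy that uses only light actions. Let $\alpha_h^\pm=(1+W_{h+1})\,\mathbb E[p^\pm]$, where $p^\pm$ are the weights of the action played at step $h$. From (4) and $\lambda_z\le\eta$,
$$\alpha_h^\pm\ge\mathbb E\,d_h^\mp(S_h)+2\eta.$$
For $h\ge2$, the law of $S_h$ dominates the measure
$$\frac{\alpha_{h-1}^+\mu_h^++\alpha_{h-1}^-\mu_h^-}{1+W_h}.$$
Also $\mu_h^\pm d_h^\mp\ge W_h-\eta$ and $\alpha^\pm_{h-1}\le1+W_h$. Therefore
$$\alpha_h^\pm\ge\alpha_{h-1}^\pm\frac{W_h}{1+W_h}+\eta,$$
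and induction gives $\alpha_h^\pm\ge\eta\gamma_h$. Using $d_h^++d_h^-=W_h$, we conclude that
$$\Pr(S_h=s)\ge\frac{\eta^2\gamma_{h-1}}{S(1+W_h)}\Big(\frac1{1+d_h^+(s)}+\frac1{1+d_h^-(s)}\Big)\ge\frac{\eta^2\gamma_{h-1}}{SB_z}\ge\frac{16n_z}K.$$
This is condition 3.

*Step 5: conclusion.* We have
$$\sum_z\epsilon_zn_z=\frac\eta2\sum_z\sqrt{mB_zn_z}\ge c\sqrt{SAK}\sum_{h=1}^{H-1}\sqrt{\gamma_h}.$$
By (1), the other term in Lem. B.4 satisfies $\epsilon_0\min_zn_z\ge cK/(SH^2)\ge\sqrt{H^3SAK}$. This suffices because $\gamma_h\le H$. ∎

We next construct suitable functions $w$. Call an interval $[a,b]\subseteq[H]$ with $n=b-a+1\ge2$ steps a *window* of $M$ if there are $f_a,\dots,f_b:\mathcal S\to[0,1]$ such that $\operatorname{sp}(f_a)\ge1/8$ and, for $a\le h<b$ and all $s,x$,
$$T_h(s,x)f_{h+1}\le f_h(s),\qquad\max f_h\le\max f_{h+1}+1/n.\tag{5}$$

**Lemma C.2 (Windows).** Assume (1). If a compatible MDP has disjoint windows of lengths $n_1,n_2,\dots$, then
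$$\mathfrak R_K(\mathcal D)\ge c\sqrt{SAK}\Big(H+\sum_j\Phi_{A/N}(n_j)\Big).$$

*Proof.* Define $w$ backwards. Outside the windows, let $w_h$ be the constant $\max w_{h+1}$. On a window $[a,b]$ of length $n$, put $\lambda=\frac\eta4\min\{n,A/N\}$ and
$$w_h(s)=\max w_{b+1}+\min\{\lambda f_h(s),\ \eta(b+1-h)\}.$$

Conditions (W1) and (W2) are immediate outside windows and at $h=b$. For $a\le h<b$, they follow from (5), concavity of the minimum, and $\lambda/n\le\eta$. Condition (W3) holds because $2N/A\le\eta/2$ and $2N\lambda/A\le\eta/2$.

Consider $h=a+i$ with $0\le i\le n/16$. Then $h<b$, and the minimum equals $\lambda f_h(s)$. By (5), $\operatorname{sp}(f_h)\ge1/8-i/n$, so $W_h\ge\lambda/16$. Hence
$$\gamma_{a+i}\ge\sum_{k=0}^i\Big(1-\frac1{1+\lambda/16}\Big)^k\ge\tfrac12\min\{i+1,\ 1+\lambda/16\}.$$
These steps contribute at least $c\,\Phi_{A/N}(n)$ to $\sum_{h<H}\sqrt{\gamma_h}$. That sum is also at least $H-1$. Apply Lem. C.1. ∎

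**Proof of Thm. 4.2.** Fix a compatible $M$. Take a steady block $[a,b]$ of length $n=n_j\ge8$, and put
$$f_h=\frac{V_h-\min V_{b+1}}{2n}.$$
Since $\operatorname{sp}(V_{b+1})\le n$, these functions take values in $[0,1]$. They satisfy (5) by the Bellman equation. Moreover,
$$\operatorname{sp}(V_a)=\ell_{b_{j+1}}-1\ge n_{j+1}-2\ge n/4.$$
So the block is a window.

Steady blocks shorter than $8$ contribute at most $3H$ to $\Sigma'_{A/N}$. Lems. B.1 and C.2 now give $\mathfrak R_K(\mathcal D)\ge c\,\Gamma_{A/N}(M)\sqrt{SAK}$. Take the supremum over $M$. ∎

**Proof of Prop. 4.3.** Use Lem. B.3 with all triples unknown. Let $v_h=K^{-1}\sum_{s,x}\bar n_h(s,x)\sigma_h^2(s,x)$. This is the quantity in Lem. B.2 for the mixture of the learner's episode policies. By Cauchy–Schwarz,
$$\sum_{s,x}\sigma_h(s,x)\sqrt{\bar n_h(s,x)}\le\sqrt{SAKv_h}.\tag{6}$$
Apply Lem. B.2 to each block, and then Lem. B.1:
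$$\sum_h\sqrt{v_h}\le2\sum_jn_j^{3/2}\le C\,\Gamma(M).$$
For $K\ge(SAH)^8$, we have $\iota\le C\log K$ and $S^2AH^3\iota^2\le CH\sqrt{SAK\iota}$. ∎

### C.3 The Most Favorable Dataset

**Proof of Thm. 4.5, lower bound.** If $\tau<4$, use Lem. C.2 with no windows. Otherwise put $n=\lfloor\tau/2\rfloor$, so that $\sum_{i<n}N^i\le S/2$.

Let $\nu_h(s)$ be the average of the demonstrators' next-state laws at $(h,s)$. Take any compatible MDP. By Lem. 2.2(a), the next-state marginal $\kappa'$ of each logged part is at most $N\nu_h(s)$. The measure $N\nu_h(s)-\kappa'$ has mass at least $1-|\kappa'|$. Choose each free part proportional to it, with reward $0$. This gives a compatible MDP with
$$T_h(s,x)\le N\nu_h(s)\quad\text{for all }h,s,x.$$

Fix an interval $[a,b]$ of length $n$ and a state $s_0$. Let $\mu_i$ be the law of the chain $\nu$ after $i$ steps from $(a,s_0)$. Under any policy started there, the law of $S_{a+i}$ is at most $N^i\mu_i$. The measure $\sum_{i<n}N^i\mu_i$ has mass at most $S/2$, so it gives some state $s^*$ mass at most $1/2$.

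Let $f_h(s)$ be the largest probability of visiting $s^*$ during steps $h,\dots,b$, starting from $S_h=s$. Then $f_h(s^*)=1$, $f_a(s_0)\le1/2$, and (5) holds. So every interval of length $n$ is a window. Apply Lem. C.2 to $\lfloor H/n\rfloor$ disjoint ones, noting that $n\le A/N$.

**Upper bound.** By Prop. 4.3, it suffices to find a dataset with zero rewards for which every compatible MDP has $\operatorname{sp}(V_h)\le\tau+1$. The integer $\tau+1$ violates a constraint defining $\tau$, so one of the following cases applies.

- *$\tau=H$.* Any dataset with zero rewards works.
- *$N(\tau+1)>A$.* Let all actions lead to one state $s_0$. Split the actions among the demonstrators, each of whom randomizes uniformly over at most $\tau+1$ of them. In every compatible MDP, each action reaches $s_0$ with probability at least $1/(\tau+1)$. Thus $\operatorname{sp}(V_h)\le1+\frac\tau{\tau+1}\operatorname{sp}(V_{h+1})$.
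- *$N=1$ and $\tau=S$.* The demonstrator repeats one action, which leads to a uniform state. Then $\min V_h\ge\min V_{h+1}+\operatorname{sp}(V_{h+1})/S$. Thus $\operatorname{sp}(V_h)\le1+(1-1/S)\operatorname{sp}(V_{h+1})$.
- *$N\ge2$ and $N^{\tau+1}>S$.* Identify $\mathcal S$ with $\mathbb Z_S$. Demonstrator $i$ repeats action $i$, which sends $s$ to $Ns+i-1$. Every state can reach every state in exactly $\tau+1$ steps. So $V_h(s)-\max V_{h+\tau+1}\in[0,\tau+1]$, with values beyond the horizon set to zero. ∎

### C.4 The Lava World

**The family.** Let the sites be the floor states at steps $2\le h\le H/2$, and let $\mathcal L_z$ be the set of safe actions. Put
$$p=\frac1{4H},\qquad n=\Big\lfloor\frac K{32S}\Big\rfloor,\qquad\delta=\sqrt{\frac m{64Hn}}\le p.$$
In $M_\xi$, the safe actions other than $\xi_z$ at a site $z$ have lava probability $p+\delta$. All other safe actions on the floor have lava probability $p$. Logged rewards are at most $1/2$, so (1) holds with $\theta=1/2$.

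**Proof of (b).** In every $M_\xi$, lava has value $0$, and every floor state has value
$$\tfrac12\sum_{i=0}^{H-h}(1-p)^i\ge\tfrac38(H-h+1).$$
This also proves the bound on $\Gamma_t(M_\xi)$ in (a).

Take any CMDP producing $\mathcal D_\xi$, and exchange the outcome functions of actions $\xi_z$ and $\xi'_z$ at each site $z$. The result produces $\mathcal D_{\xi'}$ and has the same optimal values. So the sharp potentials coincide.

**Proof of (c).** By (b), the learner receives no information about $\xi$. We apply Lem. B.4 with $n_z=n$, declaring risky actions on the floor costly.

- Costly actions have gap at least $1/2$.
- Every action other than $\xi_z$ has gap at least $3\delta H/16$ at $z$.
- The divergence is at most $\delta^2/[p(1-p)]\le8H\delta^2=m/(8n)$.
- A policy without costly actions visits each site with probability at least $(1-\frac1{2H})^H/S\ge1/(2S)\ge16n/K$.

There are at least $SH/16$ sites. The regret on some $M_\xi$ is thus at least $c\min\{n,SH^2\delta n\}\ge c\sqrt{H^3SNK}$.

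**Proof of (a).** Fix any $M\in\mathfrak M(\mathcal D_\xi)$, and put $r=\lceil3A/N\rceil$. The data identify the laws of all safe actions. At least $N/3$ demonstrators share the risky actions, so every risky action leads to lava with probability at least $1/r$.

*Claim: at each step $h$, either $\ell_h\le4r+1$, or all risky actions on the floor have gap at least $2$.*

Let $F_h$ be the average of $V_h$ over the floor, and define
$$e_h=\max V_h-\min_{\text{floor}}V_h,\qquad d_h=\max V_h-V_h(\text{lava}).$$
Then $\operatorname{sp}(V_h)=\max\{e_h,d_h\}$. Safe actions keep the agent in lava, so $d_h\le d_{h+1}+1$.

A safe action on the floor has $Q_h\in[F_{h+1},F_{h+1}+1]$, because its lava probability is at most $1/(2H)$. Every other state-action pair satisfies
$$Q_h\le1+\max V_{h+1}-d_{h+1}/r.\tag{7}$$
Since $\min_{\text{floor}}V_h\ge F_{h+1}\ge\max V_{h+1}-e_{h+1}$, we obtain
$$e_h\le1+\max\{0,\ e_{h+1}-d_{h+1}/r\}.\tag{8}$$

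Next, $e_h\le1+(1-\frac1{2r})e_{h+1}$. If $d_{h+1}\ge e_{h+1}/2$, this follows from (8). Otherwise, the minimum of $V_{h+1}$ is on the floor, and lava exceeds it by at least $e_{h+1}/2$. A risky action then gives every floor state value at least $\min V_{h+1}+e_{h+1}/(2r)$, which yields the same inequality. Hence $e_h\le2r$ for all $h$.

If $d_{h+1}<4r$, then $\ell_h\le4r+1$. Otherwise, $d_j\ge2r$ for $h+1\le j\le h+1+2r$, and these steps lie within the horizon because $d_{H+1}=0$. By (8), $e_j\le\max\{1,e_{j+1}-1\}$ for $h+1\le j\le h+2r$. Thus $e_{h+1}\le1$, and (7) gives $Q_h\le F_{h+1}-2$ for risky actions. This proves the claim.

Now run the learner of Lem. B.3 with the safe actions known, and define $v_h$ as in (6). We split $\sum_{\mathcal U}\sigma\sqrt{\bar n}$ into three parts.

1. *Triples at lava.* By Lem. B.2 on $[1,H]$, they contribute at most $\sum_h\sqrt{AKv_h}\le\sqrt{H^3AK}$. Since $S\ge H$, this is at most $H\sqrt{SAK}$.

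2. *Floor triples with $\ell_h\le4r+1$.* If $r\le H$, cover these steps greedily from the end by at most $\lceil H/r\rceil$ intervals. Each interval has length at most $r$ and ends at such a step. Lem. B.2 bounds $\sum\sqrt{v_h}$ on each interval by $5r^{3/2}$. By (6), the contribution is at most $10H\sqrt{rSAK}$. If $r>H$, the same bound follows from Lem. B.2 on $[1,H]$.

3. *The remaining floor triples.* By the claim, their expected counts total at most $\operatorname{Reg}_K(M)$. They contribute at most $\sqrt{H^3SA\operatorname{Reg}_K(M)}$.

After multiplication by $C\sqrt\iota$, the third part is at most $\frac12\operatorname{Reg}_K(M)+CH^3SA\iota$. Rearranging and using $K\ge(SAH)^8$ gives
$$\operatorname{Reg}_K(M)\le CH\sqrt{rSAK\log K}.$$
The learner depends only on $\mathcal D_\xi$ and $K$, and $r\le4A/N$. This proves (a). ∎
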